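\documentclass[12pt]{iopart}

\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title[]{Exact information in photon-limited diffraction from contrast generated by white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the mutual information between a random contrast and the photon counts in its Bragg peaks, at fixed resolution and dose, in the limit of a large unit cell. There are no masks and no random measurement matrix. The contrast may be any stationary field of finite variance generated by white noise or by a Poisson process, such as randomly placed atoms or a random domain pattern. The answer is a variational formula in which the contrast enters through its structure factor and the information it would yield in direct imaging. The formula defines a critical dose, possibly zero or infinite. Below this dose the peaks carry as much information as independent ones, and a vanishingly weak reference wave does not allow the contrast to be estimated better than by its mean. Above it both statements fail. For a binary chain with stacking faults, in the limit where the faults are rare, we obtain a scalar formula and prove that the transition is of first order. Contrast on a perfectly rigid pixel grid is not covered.
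\end{abstract}

\maketitle

\section{Introduction}

The intensity of one Bragg peak of a large random structure is exponentially distributed, whatever the structure is made of \cite{Wilson}. Everything that makes phase retrieval possible therefore lies in the dependence between peaks. Elser and Eisebitt \cite{EE} proposed that feasibility be judged by the mutual information between the contrast and the photon counts. They evaluated it for Gaussian contrast, whose peaks are independent. Setting the result equal to one bit per pixel, they predicted a uniqueness transition for binary contrast near $9.543$ photons per pixel. Their simulations supported this value, but since isolated errors persist at every dose they regarded the transition as only approximate. The quantity their criterion calls for, the information about a \textit{non}-Gaussian contrast, was left to numerical work on small systems.

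To our knowledge this quantity has not been computed since. Work on the crystallographic problem has addressed algebraic uniqueness \cite{BE} and algorithms \cite{bit}. Exact information formulas are available when the Fourier transform is replaced by a Gaussian random matrix \cite{BKMMZ}. Maillard \textit{et al.} \cite{MLKZ} derived a replica formula for unitarily invariant matrices and proved it in certain cases where the matrix has a Gaussian factor. Dudeja \textit{et al.} \cite{DMM} obtained the weak recovery limit for subsampled Haar matrices. These proofs draw on the randomness of the matrix, which a diffraction experiment does not have.

Here we compute the information for the Fourier transform itself, in any dimension, for stationary contrast of finite variance generated by white noise (Theorem \ref{main}). The main step extends Wilson statistics to conditional distributions: given the data at all other peaks and a little side information, a typical Bragg amplitude is still Gaussian, with a variance that does not depend on the data. We derive this from continuous translation symmetry. The formula then locates the transition (Theorem \ref{transition}), which is of first order for binary chains in the limit of rare stacking faults (Theorem \ref{binary}).

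There are two restrictions. A rigid pixel grid, as in the model of \cite{EE}, lacks the continuous symmetry we use, and this is why we introduce faults. Also, our statements about reconstruction concern the mean-square error in the presence of a reference wave whose strength tends to zero. The information formula holds with no reference at all.

We use two ideas from elsewhere. One is adaptive interpolation \cite{BM}. The other is the decomposition of Gaussian polynomials into asymptotically Gaussian pieces \cite{DS,HMP}, for which Jones \cite{Jones} gives an ultrafilter treatment. Symmetry and monotonicity also take the place of randomness in the theory of Reed-Muller codes \cite{RP}, though by a different mechanism.

\section{Diffraction and direct imaging as channels}

By a \textit{contrast} we mean a real field $\rho(x)=H(\tau_xW)$ on $\mathbb{R}^d$ with $\E\rho(0)^2<\infty$. Here $W$ is white noise with finitely many components, $\tau_x$ is translation and $H$ is measurable. The sign of a filtered white noise is an example. So is any square-integrable, translation-equivariant function of an independently marked Poisson process\footnote{Smooth one component of $W$, and take the points where the result exceeds all its other values within unit distance. Integrating a second component over the Voronoi cells of these points gives one independent normal variable per cell. Use it to generate a marked Poisson sample in that cell. The union of the samples is a Poisson process.}. A contrast has an integrable spectral density $s(q)$, its structure factor.

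The cube $Q_L=[0,L)^d$ is cut out and used as a unit cell. The detector covers a bounded, Jordan measurable set $B$ of positive volume, disjoint from $-B$. There are $n$ peaks in $B_L=B\cap(2\pi/L)\mathbb{Z}^d$, with amplitudes
\begin{equation}
z_q=L^{-d/2}\int_{Q_L}\rho(x)\,e^{-iq\cdot x}\,dx .
\end{equation}
The Fourier-Poisson channel returns conditionally independent Poisson counts $K_q$ with means $2\mu|z_q|^2$. The factor 2 comes from merging Friedel pairs. The direct imaging channel keeps the phases and returns
\begin{equation}
S^\gamma_q=\sqrt{\gamma(q)}\,z_q+w_q ,
\end{equation}
where the $w_q$ are independent $\mathcal{CN}(0,1)$, that is, circular complex Gaussians of unit variance. A \textit{profile} is a function $\gamma\ge0$ that is constant on each of finitely many Jordan measurable cells of $B$. For a profile we put
\begin{equation}
I_D(\gamma)=\lim_{L\to\infty}I(\rho;S^\gamma)/n .
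\end{equation}
The limit exists by Lemma \ref{rough} below. Information is in nats, and an overbar denotes the average over $q\in B$.

We need one function of a single peak. Let $z=\omega+z'$, where $\omega\sim\mathcal{CN}(0,s-v)$ and $z'\sim\mathcal{CN}(0,v)$ are independent, and let $K$ be Poisson with mean $2\mu|z|^2$. Define
\begin{equation}\label{G}
J_s(v)=I(z;K\,|\,\omega),\qquad G_s(\gamma)=\max_{0\le v\le s}\left[J_s(v)-\log(1+\gamma v)\right].
\end{equation}
Then $J_s(s)=I_P(2\mu s)$ is the Poisson channel information for Wilson statistics used in \cite{EE}. A reference wave is modeled by $S^\lambda$ with constant $\lambda$.

\begin{theorem}\label{main}
For every contrast as defined above, every $\mu>0$ and every $\lambda\ge0$, the limit $I_F(\mu,\lambda)=\lim_{L\to\infty}I(\rho;K,S^\lambda)/n$ exists, and
\begin{equation}\label{formula}
I_F(\mu,\lambda)=\inf_\gamma\left[I_D(\lambda+\gamma)+\overline{G_{s(q)}(\gamma(q))}\right],
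\end{equation}
where the infimum is over profiles with $0\le\gamma\le2\mu$.
\end{theorem}

The proof occupies sections \ref{single} to \ref{exchange}. We use freely the formulas that express derivatives of Gaussian channel information through the posterior covariance \cite{GSV,PP}. Constants $C$ never depend on $L$.

\section{Information in a single Bragg peak}\label{single}

\begin{lemma}\label{scalar}
For $s>0$ there is a nonincreasing function $\Gamma_s:[0,s]\to[0,2\mu]$ such that $v$ attains the maximum in (\ref{G}) when $\gamma=\Gamma_s(v)$. Moreover $G_s(\gamma)=0$ for $\gamma\ge2\mu$, and $v=s$ is not a maximizer for any $\gamma>0$.
\end{lemma}

\begin{proof}
Let $p=1/v$. Knowing $\omega$ is equivalent to observing $z$ in Gaussian noise at signal-to-noise ratio $p-1/s$. Let $\Sigma$ be the real $2\times2$ covariance of $z$ given $(\omega,K)$, put $e=\E\Tr\Sigma$, and define $\Gamma_s$ by $e=1/(p+\Gamma_s)$.

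Since $de/dp=-2\E\Tr\Sigma^2\le-e^2$, the function $\Gamma_s$ is nondecreasing in $p$. It is continuous, and it vanishes at $v=s$, where the posterior mean is zero by rotational symmetry. The Fisher information matrices of the conditional prior and of $K$ have traces $4p$ and $8\mu$. The van Trees inequality \cite{GL} thus gives $e\ge4/(4p+8\mu)$, or $\Gamma_s\le2\mu$. Extend $\Gamma_s$ to $v=0$ by continuity. All the claims now follow from the sign of
\[
\frac{d}{dp}\left[J_s(1/p)-\log(1+\gamma/p)\right]=\frac1{p+\Gamma_s}-\frac1{p+\gamma}.
\]
\end{proof}

\section{Smooth contrast and smooth detectors}\label{smooth}

We write $o_\epsilon(1)$ for a quantity that tends to zero with $\epsilon$, uniformly in $L$.

\begin{lemma}\label{cont}
Let $z,z'$ be random vectors in $\mathbb{C}^n$ with second moments at most $Cn$ and $\E|z-z'|^2\le\epsilon n$. For bounded $\mu$ and $\gamma$, the informations $I(z;K,S^\gamma)$ and $I(z';K',S'^\gamma)$ differ by $o_\epsilon(1)\,n$.
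\end{lemma}

\begin{proof}
Couple the counts so that $\sum_q\E|K_q-K'_q|\le C\sqrt\epsilon\,n$. The integer vector $K-K'$ then has entropy $o_\epsilon(1)\,n$, which bounds the effect of replacing $K$ by $K'$. Next condition on $K'$ and move the input of the Gaussian channel along the segment $z_t$ from $z$ to $z'$, as in \cite{WV}. The derivative of the information is $2\,\mathrm{Re}\,\E\sum_q\gamma(q)(z_{t,q}-\hat z_{t,q})^\ast(z'_q-z_q)$, where $\hat z_t$ is the posterior mean. Its size is at most $C\sqrt\epsilon\,n$.
\end{proof}

The same coupling shows that $J_s(v)$ and $G_s(\gamma)$ are jointly continuous. Both lie between $0$ and $1+\log(1+2\mu s)$. Two contrasts built on the same noise satisfy $\|\sqrt s-\sqrt{s'}\|_2^2\le C\,\E|\rho(0)-\rho'(0)|^2$. Hence both sides of (\ref{formula}) are stable under mean-square approximation of $\rho(0)$.

Contrasts of the form $\rho=h(\kappa\ast W)$ are dense, where $\kappa$ is a matrix of Schwartz functions and $h$ has bounded first and second derivatives. Their covariance decays rapidly, so $s$ is bounded and continuous. We use two dense subclasses.

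In a \textit{finite-range} contrast, $h$ is bounded and $\kappa$ has compact support. In a \textit{band-limited} contrast, the Fourier transform of $\kappa$ has compact support, and $\rho$ includes a small independent Gaussian term that makes $s\ge c>0$ on $B$. We replace a band-limited contrast by its periodic version, in which the convolution is taken on the torus $Q_L$. This changes $\rho$ by $o(L^d)$ in integrated mean square, and $s_L(q)=\E|z_q|^2$ converges uniformly to $s(q)$.

The detector can be smoothed too. By the quantile transform, write a count as a function $K(|z|,\eta)$ of a standard normal variable $\eta$. Let $\Psi_1(z,\eta)$ be a mollification, radial in $z$, of $M\min(K,M_0)$. Put
\begin{equation}
\Psi=(\Psi_1,\epsilon\eta),\qquad Y=\sqrt\theta\,\Psi(z,\eta)+Z,\qquad 1\le\theta\le2,
\end{equation}
with $Z$ standard normal in $\mathbb{R}^2$. The function $\Psi$ has bounded first and second derivatives and depends on $z$ only through $|z|$.

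Choose $M_0$ large, then $M$ large, and then the mollifier narrow. Rounding $Y$ recovers $K$ with high probability, so $H(K|Y)\le\epsilon$ by Fano's inequality for variables of bounded mean. Also
\[
I(z,\eta;Y|K)\le\E|\Psi_1-M\min(K,M_0)|^2+\epsilon^2\le\epsilon .
\]
Both bounds are uniform over laws with $\E|z|^2\le C$. Consequently, replacing a count by $Y$ changes the information about the contrast by at most $\epsilon$, whatever other conditionally independent data are present.

\section{Conditional Wilson statistics}\label{cavity}

Fix a periodic band-limited contrast, $\epsilon>0$ and $\Psi$. From now on $W$ is the finite standard Gaussian vector of noise modes with wave number at most $R$, where $R$ is large enough to cover $B$ and the spectrum of $\kappa$. For each $L$ in a sequence tending to infinity, choose a set $T\subset B_L$, a peak $a\in B_L\setminus T$ with $|a|\ge\epsilon$, and numbers $\sigma_q\in[\epsilon^2,C]$. With $\Xi=(W,(\eta_b)_{b\in T})$, put
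\begin{equation}
\Phi(\Xi)=\left((\Psi(z_b,\eta_b))_{b\in T},\;(\sqrt{2\sigma_q}\,z_q)_{q\in B_L},\;\epsilon W\right).
\end{equation}
Complex numbers count as two real coordinates. We call the coordinates in the first block \textit{detector coordinates}. The map $\Phi$ is Lipschitz uniformly in $L$, and $\epsilon\Xi$ is among its coordinates.

We observe $O_t=t\Phi(\Xi)+\beta_t$, where $\beta$ is a standard Brownian motion. Let $P_t$ be the expectation given the observations up to time $t$. For a function of $\Xi$ it depends on $O_t$ only. Fix a countable family of test functions $\psi$, consisting of the real and imaginary parts of functions $\phi(|z|^2)z^k$ with $\phi$ smooth and compactly supported, whose span is dense in $C^1_c(\mathbb{C})$. We abbreviate $\psi(z_a)$ to $\psi$.

\begin{proposition}\label{wilson}
Suppose that for every test function and all small $\delta>0$,
\begin{equation}\label{stable}
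\limsup_{L\to\infty}\E\,|P_1\psi-P_{1-\delta}\psi|^2\le C_\psi\,\delta .
\end{equation}
Suppose also that $s_L(a)\to s$ and $\E|z_a-P_1z_a|^2\to v$. Then the posterior law of $z_a$ given $O_1$ converges in distribution to $\mathcal{CN}(\omega,v)$, where $\omega\sim\mathcal{CN}(0,s-v)$.
\end{proposition}

Condition (\ref{stable}) says that the data are not sitting at a phase transition. The proof has three steps. We first express the limit in terms of independent Gaussian coordinates. We then show that, apart from their dependence on individual detector coordinates, the relevant observables vary along a deterministic subspace. Finally, translation symmetry shows that the remaining uncertainty in $z_a$ is orthogonal to that subspace.

\subsection{Gaussian coordinates}

It is enough to prove convergence along an arbitrary free ultrafilter, and all limits in $L$ in this section are taken along one. Tight sequences of random variables then become random variables on a single probability space, the Loeb ultraproduct \cite{Loeb}. Expectations pass to the limit under uniform integrability.

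Translations of the torus act orthogonally on $\Xi$, $\beta$ and $O$. A translation by $x$ rotates mode $p$ through the angle $p\cdot x$, and it fixes the $\eta_b$ and the detector coordinates. The map $\Phi$ is equivariant. A complex random scalar or vector has \textit{momentum} $p$ if it is equivariant up to the factor $e^{ip\cdot x}$. Momenta may depend on $L$, and two are regarded as equal only if they coincide along the ultrafilter. A sequence has \textit{finite spectrum} if it is a sum of a bounded number of terms of definite momentum. It is \textit{tame} if in addition $\E|y|^2+\E\|\nabla y\|^2$ is bounded. Here $\nabla$ is the gradient in the Gaussian variables $(\Xi,\beta)$, and $\|\cdot\|$ is the Hilbert-Schmidt norm.

We use standard facts about Wiener chaos \cite{NP}. An element of order $k$ is described by a tensor with $k$ symmetric legs, and one more index if it is vector valued. We consider sequences of bounded norm. A scalar of order $k\ge1$ is \textit{primitive} if every division of its legs into two nonempty groups gives a matrix whose operator norm tends to zero. A vector of order $k\ge0$ is \textit{regular} if the same holds for every division with the vector index on one side and at least one leg on the other. The gradient of a primitive scalar is regular. Let $\cP$ and $\mathcal{R}$ be the closed spans of the primitive scalars and the regular vectors of finite spectrum.

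\begin{lemma}\label{chaos}
(a) The inner product of two regular vectors converges in $L^2$ to a constant. For regular $r$ we have $\|\nabla r\|_{\rm op}\to0$ in every $L^p$.

(b) The elements of $\cP$ are jointly Gaussian.

(c) A tame scalar is a square-integrable function of $\cP$. A tame vector $u$ has the mean-square expansion $u=\sum_j\langle u,r_j\rangle r_j$ in any orthonormal basis of $\mathcal{R}$.
\end{lemma}

\begin{proof}
(a) Expand the inner product by the product formula. In a nonconstant term, one of the two tensors keeps a free leg. That term is bounded by one of its vanishing operator norms times the norm of the other tensor. If $X',X''$ are independent copies of the underlying Gaussian, then $(\nabla r)X'$ and $(\nabla r)X''$ are regular. Their inner product has mean zero and second moment $\E\Tr(\nabla r\nabla r^T)^2$, which therefore vanishes. Higher moments follow by hypercontractivity.

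(b) All nontrivial contractions of a primitive tensor with itself vanish, so the multivariate fourth moment theorem \cite{NP} applies.

(c) The gradient bound makes the chaos expansion converge uniformly in $L$. So consider an element of order $k$ and momentum $p$. We treat scalars first and then vectors, each by induction on $k$. In the scalar case, subtract the projection onto the closed span of the Wick products of two scalars of positive order. In the vector case, use Wick products of a scalar of positive order and a vector. The factors are to have definite momenta adding up to $p$.

The remainder is primitive or regular. Indeed, each of its matrices intertwines translations up to a phase, so its leading singular vectors can be chosen with definite momenta, and the remainder is orthogonal to their Wick product. A Wick product differs from the ordinary product by terms of lower order. Products of approximations converge by hypercontractivity, which completes the induction. Part (a) identifies the coefficients.
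\end{proof}

For $\alpha$ primitive of order $k$, put $D_\alpha y=\langle\nabla y,\nabla\alpha\rangle/k$. By (a), $D_\alpha\alpha'\to\E\alpha\alpha'$ for primitive $\alpha'$. At finite $L$ we have $\E D_\alpha y=\E\alpha y$. Testing against polynomials in $\cP$ shows that a tame $y$ has the weak partial derivative $\partial_\alpha y=\E[\lim D_\alpha y\,|\,\cP]$.

Use an orthonormal basis of $\cP$ whose elements have momenta $\pm p_\alpha$, and define $\|g\|_*^2=\sum_\alpha(1+\lim|p_\alpha|)g_\alpha^2$. Orthonormal primitives have asymptotically orthonormal vectors $\nabla\alpha/\sqrt k$, and momenta at order $k$ are at most $kR$. Bessel's inequality therefore gives
\begin{equation}\label{energy}
\E\|\partial y\|_*^2\le(1+R)\lim\E|\nabla y|^2 .
\end{equation}

Call a regular vector $r$ in the observation space \textit{diffuse} if its largest detector coordinate tends to zero in probability.

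\begin{lemma}\label{constant}
If $\alpha$ is primitive with finite spectrum and $r$ is diffuse, then $\langle D_\alpha O_t,r\rangle$ converges to a constant.
\end{lemma}

\begin{proof}
By the Gaussian Poincar\'e inequality it suffices to show that the gradient vanishes in $L^2$. Put $u=\nabla\alpha/k$. The terms of the gradient containing $\nabla u$ or $\nabla r$ vanish by Lemma \ref{chaos}(a). The remaining term pairs $r$ with $t\nabla^2\Phi[u,\cdot]$. By the chain rule its norm is at most
\[
C\left(\|\xi\|_\infty|r|+|u|\max_{b\in T}|r_b|\right),
\]
where $\xi$ is the convolution of $\kappa$ with the $W$ component of $u$, and the $r_b$ are the detector coordinates. Finite spectrum implies $\E|\xi(x)|^2\le CL^{-d}$ at every point $x$. Since $\xi$ is band-limited, $\|\xi\|_\infty\le C\|\xi\|_4$. Hypercontractivity gives $\E\|\xi\|_4^4\le CL^{-d}$, and the lemma follows.
\end{proof}

Taking $r$ to be a coordinate vector of the second block shows that each $z_q$ has constant derivatives. Its mean is zero, so its real and imaginary parts belong to $\cP$. In particular $z_a\sim\mathcal{CN}(0,s)$.

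We now fix an orthonormal basis $(\zeta_\alpha)$ of $\cP$ made of elements of zero momentum and of planes that are rotated by translations. The planes of the $z_b$, $b\in T$, are to be among them. Derivatives extend to this basis by linearity and continuity. The basis is uncountable, but each variable depends on only countably many of its elements.

\subsection{Observables}

Fix $\psi$ and a small rational $\delta$. Put $t=1-\delta$ and $m=P_{1-2\delta}\psi$, and define $F$ by $F(O_t)=\E[m|O_t]$, conditioning on the endpoint only. Given $O_t$, the vector $O_{1-2\delta}$ is a Brownian bridge value, so $F$ is a Gaussian convolution. Bessel's inequality for Hermite polynomials gives
\begin{equation}\label{jets}
\|\nabla^kF(O_t)\|^2\le k!\,\delta^{-k}\,\mathrm{Var}(m|O_t),\qquad k\ge1 .
\end{equation}
The variance is bounded, and its mean is at most $\E|m-P_t\psi|^2$. By (\ref{stable}), in the limit,
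\begin{equation}\label{approx}
\E|F(O_t)-P_1\psi|^2\le C\delta,\qquad \E|\nabla F(O_t)|^2\le C,
\end{equation}
with $C$ independent of $\delta$.

Apply Lemma \ref{chaos} to vectors in the observation space that depend only on $(\Xi,\beta_t)$. Choose a basis $(r_j)$ of the corresponding space $\mathcal{R}$ that contains the detector coordinate vectors, with every element of fixed order and finite spectrum. All its other elements are diffuse. At order zero this follows from orthogonality. At positive order, regularity gives $\max_b\E|r_b|^2\to0$, and hypercontractivity then gives $\E\sum_b|r_b|^4\to0$.

For a list of indices $\mathbf{j}=(j_1,\ldots,j_k)$ define the tame variable
\begin{equation}
f_\mathbf{j}=\langle\nabla^kF(O_t),\,r_{j_1}\otimes\cdots\otimes r_{j_k}\rangle .
\end{equation}
Let $\cA$ be the $\sigma$-algebra generated by these variables, for all $\psi$, $\delta$ and $\mathbf{j}$. It is invariant under translations.

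\begin{lemma}\label{observable}
Each $f_\mathbf{j}$ is a limit in probability of functions of the observations up to time 1. Consequently $P_1\psi=\E[\psi|\cA]$.
\end{lemma}

\begin{proof}
Let $X=(\Xi,\beta_t)$. The increment of $O$ over a subinterval of $[t,1]$ gives $\Phi(\Xi)$ plus fresh Gaussian noise. Since $\Phi$ contains $\epsilon\Xi$ and $\beta_t=O_t-t\Phi$, we obtain $X+X'$, with $X'$ an independent Gaussian vector of bounded covariance.

Given a regular vector $r$, let $\hat r$ be the Wick polynomial in $X+X'$ with the same tensor. Then $\E[\hat r|X]=r$, and $\hat r-r$ is regular. Apply Lemma \ref{chaos}(a) to two conditionally independent copies of $\hat r-r$. This shows that $\E\Tr\mathrm{Cov}(\hat r|X)^2\to0$.

Now use $k$ disjoint subintervals to replace the factors $r_{j_l}$ in $f_\mathbf{j}$ by $\hat r_{j_l}$, one at a time. At each step, $\hat r-r$ is paired with a vector of tight norm that is independent of it given $X$. The error therefore vanishes, and the result is observable. This proves the first claim. By (\ref{approx}), $P_1\psi$ is $\cA$-measurable, which gives the second.
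\end{proof}

When $D_\alpha$ is applied to $f_\mathbf{j}$, the terms containing $\nabla r$ vanish. The remaining term pairs $D_\alpha O_t$ with a tame vector. Expanding that vector by Lemma \ref{chaos}(c), we find
\begin{equation}\label{ode}
\partial_\alpha f_\mathbf{j}=\sum_lA_{\alpha l}\,f_{\mathbf{j}l},\qquad A_{\alpha l}=\langle D_\alpha O_t,r_l\rangle .
\end{equation}
As in (\ref{energy}), the matrix $A$ is bounded from $\ell^2$ to the norm $\|\cdot\|_*$. For diffuse $r_l$ the entry $A_{\alpha l}$ is a constant, by Lemma \ref{constant}. Otherwise it is the derivative of a detector coordinate of $O_t$. Let $g_\mathbf{j}$ be the part of the gradient (\ref{ode}) that comes from the diffuse $r_l$. It is $\cA$-measurable.

\begin{lemma}\label{span}
For fixed $\psi$ and $\delta$, the $\|\cdot\|_*$-closed span of the vectors $g_\mathbf{j}$ is almost surely a deterministic subspace.
\end{lemma}

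\begin{proof}
Only countably many $f_\mathbf{j}$ are nonzero. Fix $\alpha$. On almost every line parallel to the $\zeta_\alpha$ axis they are absolutely continuous and solve (\ref{ode}).

Take a continuous linear functional that annihilates all $g_\mathbf{j}$ at one point of the line, and let $\phi_\mathbf{j}$ be its value on $g_\mathbf{j}$ along the line. Then $\phi_\mathbf{j}=\sum_lc_lf_{\mathbf{j}l}$ for a fixed $c\in\ell^2$. Since $f_\mathbf{j}$ is symmetric in its indices, the $\phi_\mathbf{j}$ also solve (\ref{ode}), with zero initial values. Integrate the equation $N$ times and use (\ref{jets}). At distance $u$ from the starting point, for a list of length $k$,
\[
|\phi_\mathbf{j}|\le\frac{(Cu)^N}{N!}\,C^{k+N+1}\sqrt{(k+N+1)!}\,,
\]
which tends to zero as $N\to\infty$. So the span is constant along the line. A function of countably many independent variables that is unchanged by resampling any one of them is almost surely constant.
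\end{proof}

Let $\cK$ be the closed span of these subspaces over all $\psi$ and $\delta$. The construction is equivariant, so $\cK$ is invariant under translations, including those that depend on $L$. These translations distinguish different momenta. Hence $\cK$ contains its own projection $\cK_a$ onto the momenta $\pm a$.

\subsection{Translation symmetry}

Put $y=\psi-P_1\psi$. For basis elements of nonzero momentum, put $c_\alpha=\E[\zeta_\alpha y|\cA]$. We first show that $\E\|c\|_*^2$ is finite.

By (\ref{energy}) and (\ref{approx}), $\E\|\partial y\|_*^2<\infty$, and $\partial P_1\psi$ is the weak limit of $\partial F(O_t)$ as $\delta\to0$. Let $\chi$ be any smooth, compactly supported function of finitely many $f_\mathbf{j}$. Suppose that $\zeta_\alpha$ has nonzero momentum and is orthogonal to all $z_b$ with $b\in T$. Then no detector coordinate depends on it, so $\partial_\alpha\chi$ is $\cA$-measurable and $\E[y\,\partial_\alpha\chi]=0$. Integration by parts gives
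\begin{equation}\label{parts}
c_\alpha=\E[\partial_\alpha y\,|\,\cA] .
\end{equation}

For the plane of $z_b$, observe that $\sqrt{2\sigma_b}\,z_b$ plus its noise is a coordinate of $O_1$. By Lemma \ref{observable}, that coordinate times $\chi$ is orthogonal to $y$. Since $\sigma_b$ and $s_L(b)$ are bounded below, $c$ on the plane of $z_b$ is bounded by a constant times $c$ on the plane of the noise. These noise planes are mutually orthogonal and are covered by (\ref{parts}). Hence $\E\|c\|_*^2<\infty$.

Now translate by a real distance $u$ in the direction $e=\lim a/|a|$. The translate of $f_\mathbf{j}$ is $\cA$-measurable, so it is orthogonal to $\chi y$. Differentiating at $u=0$ gives
\begin{equation}\label{ward}
\sum_\nu(\lim p_\nu\cdot e)\;\E\left[(\mathcal{L}_\nu f_\mathbf{j})\,\chi y\right]=0,
\end{equation}
where $\nu$ runs over the planes of the basis and $\mathcal{L}_\nu$ is the angular derivative in plane $\nu$. To justify this, expand in complex Hermite polynomials. The eigenvalue of $\mathcal{L}_\nu$ is at most the degree in plane $\nu$. The differentiated series therefore converges absolutely, because $f_\mathbf{j}$ and $\chi y$ both have gradients of finite mean-square $*$-norm.

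Every $\mathcal{L}_\nu$ annihilates the detector coordinates, since they depend only on $|z_b|$ and on variables of zero momentum. Thus $\mathcal{L}_\nu f_\mathbf{j}=g_{\mathbf{j},\nu}\cdot\zeta_\nu^\perp$, where $\perp$ denotes a quarter turn. As $g_\mathbf{j}$ is $\cA$-measurable and $\chi$ is arbitrary, (\ref{ward}) becomes
\[
\sum_\nu(\lim p_\nu\cdot e)\;g_{\mathbf{j},\nu}\cdot c_\nu^\perp=0\qquad\mbox{almost surely.}
\]
The left side is a $\|\cdot\|_*$-continuous functional of $g_\mathbf{j}$. By Lemma \ref{span} it vanishes on all of $\cK$, and in particular on $\cK_a$. That space is invariant under quarter turns, and $\lim a\cdot e\ne0$. We conclude that the component $c^a$ of $c$ at momenta $\pm a$ is orthogonal to $\cK_a$.

Since $a\notin T$, the component of $\partial F(O_t)$ at these momenta lies in $\cK_a$. So does that of its weak limit $\partial P_1\psi$. If $\Pi$ is the projection onto $\cK_a$, then (\ref{parts}) gives
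\[
c^a=(1-\Pi)\,c^a=(1-\Pi)\,\E[\partial\psi\,|\,\cA].
\]
Pair this with the real and imaginary parts $x_1,x_2$ of $z_a$. Because $\Pi$ commutes with rotations,
\begin{equation}
\mathrm{Cov}(x_k,\psi\,|\,\cA)=\frac{v'}2\;\E\left[\frac{\partial\psi}{\partial x_k}\,\Big|\,\cA\right],\qquad v'=\E|(1-\Pi)z_a|^2 .
\end{equation}
This is Stein's equation. It says that the law of $z_a$ given $\cA$ is $\mathcal{CN}(\omega,v')$, with $\omega=\E[z_a|\cA]$ and $v'$ deterministic. By Lemma \ref{observable} this law is the limit of the posterior laws.

The $z_a$ are uniformly sub-Gaussian, being centered Lipschitz functions of $W$, so $v'=v$. Finally $z_a$ is Gaussian and $z_a-\omega$ is independent of $\omega$, whence $\omega\sim\mathcal{CN}(0,s-v)$. Proposition \ref{wilson} is proved.

\section{Exchanging photon counts for phased data}\label{exchange}

We will replace the counts, one peak at a time, by direct measurements. The signal-to-noise ratios that result may vary erratically from peak to peak. The next lemma shows that such choices cannot do better than profiles.

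\begin{lemma}\label{rough}
The limit $I_D(\gamma)$ exists for every profile. If $g(q,\gamma)$ is uniformly continuous on $B\times[0,2\mu]$, then for arbitrary $\gamma_L\in[0,2\mu]^{B_L}$,
\[
\fl\liminf_{L\to\infty}\frac1n\Big[I(\rho;S^{\lambda+\gamma_L})+\sum_qg(q,\gamma_L(q))\Big]\ge\inf_\gamma\left[I_D(\lambda+\gamma)+\overline{g(q,\gamma(q))}\right],
\]
where the infimum is over profiles with $0\le\gamma\le2\mu$.
\end{lemma}

\begin{proof}
By Lemma \ref{cont} we may take $\rho$ to be of finite range. For a positive operator $A$ on $L^2(Q_L)$, let $\cI(A)$ be the information in $A^{1/2}\rho$ plus white noise. A function on $B_L$ is identified with the corresponding even Fourier multiplier. The gradient of $\cI$ is $\cM(A)/2$, where the mean posterior covariance $\cM(A)\le C$ decreases in $A$. So $\cI$ is Lipschitz in trace norm, its increments decrease in $A$, and for $D\ge0$,
\begin{equation}\label{increment}
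{\textstyle\frac12}\Tr[\cM(A+D)D]\le\cI(A+D)-\cI(A)\le{\textstyle\frac12}\Tr[\cM(A)D].
\end{equation}

Tile $Q_L$ by cubes of side $\ell$. Let $\chi$ be the indicator of their cores, with margins wide enough that $\chi\rho$ consists of independent identical blocks. Let $\cI_\chi$ and $\cM_\chi$ refer to $\chi\rho$. Call an error \textit{negligible} if its ratio to $n$ vanishes as $L\to\infty$ and then $\ell\to\infty$.

For any bounded multiplier $A$ supported in $\pm B$, the trace norm of $A-\chi A\chi$ is at most $2\|A^{1/2}\|\,\|A^{1/2}(1-\chi)\|$, which is negligible. For a profile $\gamma$, restrict the convolution kernel of $\sqrt\gamma$ on $\mathbb{R}^d$ to pairs of points in the same tile, and let $[\gamma]$ be the square of the resulting operator. The kernel is square integrable, so $\gamma-[\gamma]$ has negligible trace norm. Thus $\cI(\gamma)$ differs negligibly from $\cI_\chi([\gamma])$, which is proportional to the number of tiles. This proves that $I_D(\gamma)$ exists.

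Next round $\gamma_L$ down to multiples of $\delta$. Along a subsequence, the sets $T_j=\{q:\gamma_L(q)\ge j\delta\}$, $j\ge1$, have weak limiting densities $u_j(q)\in[0,1]$. Divide $B$ into cells so fine that $g$ varies in $q$ by at most $\delta$ on each, and that the $L^1$ distances of the $u_j$ from their cell averages sum to at most 1.

List the pairs (level $j_k$, cell $B_k$), for $k=1,\ldots,r$, in decreasing order of these averages $\pi_k$, with lower levels first in case of ties. Put
\[
D_k=\delta\,1_{T_{j_k}\cap B_k},\qquad \gamma^k=\delta\,(1_{B_1}+\cdots+1_{B_k}).
\]
Then $\gamma_L=\sum_kD_k$ and $D_1+\cdots+D_k\le\gamma^k$. Up to negligible errors,
\begin{eqnarray*}
\cI(\lambda+\gamma_L)-\cI(\lambda)&\ge&\sum_k\left[\cI(\lambda+\gamma^{k-1}+D_k)-\cI(\lambda+\gamma^{k-1})\right]\\
&\ge&\sum_k{\textstyle\frac12}\Tr[\cM_kD_k],
\end{eqnarray*}
where $\cM_k=\cM_\chi([\lambda+\gamma^{k-1}]+\delta\,\mathrm{Id})$.

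The operator $\cM_k$ is block diagonal with identical blocks. Its diagonal in the Fourier basis therefore converges to a continuous function of $q$, bounded by $C$. So we may replace each $D_k$ by $\pi_k\delta1_{B_k}$, at a total cost $O(\delta n)$.

Put $H_k=\cI_\chi([\lambda+\gamma^k]+\delta\,\mathrm{Id})$. Up to negligible errors, (\ref{increment}) gives $\frac12\Tr[\cM_k\delta1_{B_k}]\ge H_k-H_{k-1}$ and $H_k=\cI(\lambda+\gamma^k)+O(\delta n)$. Sum by parts, with $\pi_0=1$ and $\pi_{r+1}=0$:
\[
\liminf\,\cI(\lambda+\gamma_L)/n\ge\sum_{k=0}^r(\pi_k-\pi_{k+1})\,I_D(\lambda+\gamma^k)-O(\delta).
\]
The weights $\pi_k-\pi_{k+1}$ form a probability distribution. Under it, the value of $\gamma^k$ on a cell has the limiting empirical distribution of $\gamma_L$ on that cell. The terms in $g$ are therefore the same mixture, to within $\delta$. Letting $\delta\to0$ finishes the proof.
\end{proof}

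\noindent\textit{Proof of Theorem \ref{main}.} By section \ref{smooth} we may take the contrast to be periodic and band-limited. Fix $\epsilon$ and the corresponding $\Psi$, number the peaks $q_1,\ldots,q_n$, and let $\theta\in[1,1+\epsilon]$. Given numbers $\gamma_j(\theta)\in[0,2\mu]$, let $\cO_k(\theta)$ consist of the following data:
\begin{itemize}
\item the smoothed counts $Y$ at the peaks $q_j$ with $j>k$;
\item direct measurements of the amplitudes, at signal-to-noise ratio $\theta(\lambda+\epsilon^2+\gamma_j(\theta))$ for $j<k$ and $\theta(\lambda+\epsilon^2)$ for $j\ge k$;
\item the vector $\sqrt\theta\,\epsilon W$ plus standard Gaussian noise.
\end{itemize}
Let $v_k(\theta)$ be the least mean-square error of $z_{q_k}$ given $\cO_k(\theta)$, and write $s_k=s_L(q_k)$. We make two choices of the $\gamma_k$. The \textit{fixed} choice is $\gamma_k=\gamma(q_k)$ for a profile $\gamma$. The \textit{adaptive} choice is the recursion $\gamma_k(\theta)=\Gamma_{s_k}(v_k(\theta))$.

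In both cases $\gamma_k(\theta)$ is nondecreasing in $\theta$. For the adaptive choice this follows by induction. If the earlier $\gamma_j$ are nondecreasing, then $\cO_k$ becomes more informative as $\theta$ grows, so $v_k$ decreases, and $\Gamma_s$ is nonincreasing.

Take any sequence $k=k_L$ with $|q_k|\ge\epsilon$. The functions $V_\psi(\theta)=\E(\E[\psi(z_{q_k})|\cO_k(\theta)])^2$ are bounded and monotone. By Helly's theorem they all converge along a subsequence, and for almost every $\theta$ all the limits are differentiable.

Fix such a $\theta$ and absorb it into $\Phi$, so that $\cO_k(\theta)$ is the $O_1$ of section \ref{cavity}. Monotonicity of the $\gamma_j$ makes $\cO_k((1-\delta)\theta)$ a degraded version of $O_{1-\delta}$. Hence
\[
\E|P_1\psi-P_{1-\delta}\psi|^2\le V_\psi(\theta)-V_\psi((1-\delta)\theta),
\]
and (\ref{stable}) holds. Proposition \ref{wilson}, together with the uniform sub-Gaussian bound on $z=z_{q_k}$, now gives
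\begin{eqnarray}
I(z;K_{q_k}|\cO_k)=J_{s_k}(v_k)+o(1),\label{step1}\\
I(z;\sqrt{\theta\gamma_k}\,z+w\,|\cO_k)=\log(1+\theta\gamma_kv_k)+o(1).\label{step2}
\end{eqnarray}
By dominated convergence the errors tend to zero in $L^1(d\theta)$. This is uniform in $k$, because the sequence $k_L$ and the initial subsequence were arbitrary.

Now replace $Y_{q_k}$ by the direct measurement in (\ref{step2}), for $k=1,\ldots,n$ in turn, and add up the changes in the information about $W$. The following each contribute $o_\epsilon(1)\,n$: the peaks with $|q|<\epsilon$, the difference between $Y$ and $K$, the factor $\theta$, and the observations of strength $\epsilon$. On average over $\theta$, and up to $o_\epsilon(1)\,n+o(n)$, we obtain
\begin{equation}\label{sumrule}
I(\rho;K,S^\lambda)=I(\rho;S^{\lambda+\gamma})+\sum_k\left[J_{s_k}(v_k)-\log(1+\gamma_kv_k)\right].
\end{equation}
Each bracket is at most $G_{s_k}(\gamma_k)$, so the fixed choice gives the upper bound in (\ref{formula}). For the adaptive choice each bracket equals $G_{s_k}(\gamma_k)$, by Lemma \ref{scalar}. Lemma \ref{rough} with $g(q,\gamma)=G_{s(q)}(\gamma)$ then gives the lower bound.\hfill$\square$

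\section{The uniqueness transition}

Intensities do not fix the origin, so something must break this symmetry before a mean-square error is meaningful. We use the reference wave and define
\begin{equation}
m(\mu)=\lim_{\lambda\downarrow0}\,[I_F(\mu,\lambda)-I_F(\mu,0)]/\lambda .
\end{equation}
By concavity in $\lambda$ and \cite{GSV}, this is the least mean-square error per amplitude given $(K,S^\lambda)$, when $L\to\infty$ and then $\lambda\to0$. Guessing the mean contrast has error $\overline s$.

No hint $U$ of entropy $o(n)$ does better than the reference. Indeed, the total error given $(K,U)$ is at least $I(\rho;S^\lambda|K,U)/\lambda\ge[I(\rho;S^\lambda|K)-H(U)]/\lambda$. In particular, when $m=\overline s$, even the best member of a list of $e^{o(n)}$ reconstructions is asymptotically no better than the mean.

In the notation of (\ref{G}), put
\begin{equation}
\Lambda_\mu(\gamma)=J_s(s)-G_s(\gamma)=\min_{0\le v\le s}\left[I(\omega;K)+\log(1+\gamma v)\right].
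\end{equation}
Counts at a lower dose are obtained by thinning, so $\Lambda_\mu$ is nondecreasing in $\mu$. It is strictly increasing when $\gamma s>0$. For then the minimizing $v$ is less than $s$ by Lemma \ref{scalar}, and thinning loses information about $\omega$, since $\E[\,|z|^2\,|\,K=0,\omega]$ depends on $\omega$.

\begin{theorem}\label{transition}
For a contrast as in Theorem \ref{main}, let $\mu_c\in[0,\infty]$ be the supremum of those $\mu\ge0$ for which
\begin{equation}\label{criterion}
I_D(\gamma)\ge\overline{\Lambda_\mu(\gamma)}\qquad\mbox{for every profile }\gamma .
\end{equation}
For $\mu<\mu_c$ we have $I_F(\mu,0)=\overline{I_P(2\mu s)}$ and $m(\mu)=\overline s$. For $\mu>\mu_c$ the deficit $\mathcal{D}=\overline{I_P(2\mu s)}-I_F(\mu,0)$ is positive, and $m(\mu)\le\overline s-\mathcal{D}^2/(2\mu)$.
\end{theorem}

\begin{proof}
Theorem \ref{main} says that $\mathcal{D}=\sup_\gamma[\overline{\Lambda_\mu(\gamma)}-I_D(\gamma)]$, and values $\gamma>2\mu$ do not increase the supremum. This gives the statements about $I_F$.

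Let $\mu>\mu_c$, and take a minimizing sequence of profiles in (\ref{formula}) at $\lambda=0$. Since $\Lambda_\mu(\gamma)\le\log(1+\gamma s)$, they satisfy $\overline{\log(1+\gamma s)}\ge\mathcal{D}-o(1)$. Linear estimation gives $I_D(\lambda+\gamma)-I_D(\gamma)\le\lambda\,\overline{s/(1+\gamma s)}$. For $\gamma\le2\mu$,
\[
s-\frac s{1+\gamma s}\ge\frac{(\gamma s)^2}{2\mu(1+\gamma s)}\ge\frac{\log^2(1+\gamma s)}{2\mu}.
\]
Use these profiles in (\ref{formula}) at $\lambda>0$. Jensen's inequality then gives the bound on $m$.

Now let $\mu<\mu'<\mu_c$, and let $\gamma_\lambda$ attain (\ref{formula}) to within $\lambda^2$. Then $I_D(\gamma_\lambda)\le\overline{\Lambda_\mu(\gamma_\lambda)}+O(\lambda)$, while (\ref{criterion}) holds at $\mu'$. Strict monotonicity forces $\gamma_\lambda s\to0$ in measure. Hence $I_D(\lambda+\gamma_\lambda)\le\overline{(\lambda+\gamma_\lambda)s}\to0$.

An observation with vanishing information per peak leaves the error $\overline s$. To see this, approximate $\rho$ by independent bounded blocks as in Lemma \ref{rough}. The average information about a block vanishes, so by Pinsker's inequality its posterior mean approaches its prior mean. It follows that
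\[
I_F(\mu,\lambda)-I_F(\mu,0)\ge I_D(\lambda+\gamma_\lambda)-I_D(\gamma_\lambda)-\lambda^2\ge\lambda\,(\overline s-o(1)).
\]
\end{proof}

Constraint counting reappears as a consequence of (\ref{criterion}). Take identical atoms at Poisson positions, with a Schwartz shape whose form factor does not vanish on the closure of $B$. Let $r$ be the number of atomic coordinates per measured peak. \textit{If $r<1$, then $\mu_c$ is finite.}

Indeed, for a large constant $\gamma$, specifying the positions to precision $\gamma^{-1/2}$ costs $\frac r2\log\gamma+C$ per peak. It leaves a variance $O(1/\gamma)$ in each amplitude, so $I_D(\gamma)\le\frac r2\log\gamma+C$. On the other hand, as $\mu\to\infty$ the information $I(\omega;K)$ increases to $I(\omega;|z|)\ge\frac12\log(s/v)-C$. As $1+\gamma v\ge2\sqrt{\gamma v}$, the limit of $\Lambda_\mu(\gamma)$ is at least $\frac12\log(\gamma s)-C$. So (\ref{criterion}) fails for large $\gamma$ and $\mu$.

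\section{Binary contrast}

Let $d=1$ and $B=(0,\pi)$. Place stacking faults at Poisson points of mean spacing $\Delta$. After a fault at $c$, put sites at $c+1,c+2,\ldots$, up to the next fault. Each site $x_j$ carries an independent fair sign, multiplied by a Schwartz shape whose form factor is 1 on $[-\pi,\pi]$. Between faults this is the binary model of \cite{EE}. The observer is not told where the faults are.

Let $\iota(\gamma)=\gamma-\E\log\cosh(\gamma+\sqrt\gamma Z)$, with $Z$ standard normal, be the information in one sign observed at signal-to-noise ratio $\gamma$. Following \cite{EE}, let $I_G(\mu)=\frac12I_P(2\mu)$, and let $\mu_0\approx9.543$ solve $I_G(\mu_0)=\log2$.

\begin{theorem}\label{binary}
For the faulted chain, the information per site $I_F/2$ converges as $\Delta\to\infty$ to
\begin{equation}\label{IB}
I_B(\mu,\lambda)=\min_{0\le\gamma\le2\mu}\left[\iota(\lambda+\gamma)+{\textstyle\frac12}G_1(\gamma)\right].
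\end{equation}
When $L\to\infty$, $\Delta\to\infty$ and $\lambda\to0$, in this order, the least mean-square error per amplitude tends to $m_B=2\iota'(\gamma_*)$, where $\gamma_*$ is the largest minimizer at $\lambda=0$. There are constants $\gamma_0>0$ and $\mu_*\in(0,\mu_0)$ such that
\begin{eqnarray*}
I_B(\mu,0)=I_G(\mu),\quad m_B=1&\qquad\mbox{for }\mu<\mu_*,\\
I_B(\mu,0)<I_G(\mu),\quad 0<m_B\le2\iota'(\gamma_0)<1&\qquad\mbox{for }\mu>\mu_*.
\end{eqnarray*}
\end{theorem}

\begin{proof}
The structure factor is constant on $B$ and tends to 1. Take $L$ to be an odd integer. Up to boundary terms, the amplitudes are obtained by applying the matrix $U=(L^{-1/2}e^{-iqx_j})$, with $|q|<\pi$, to the signs in $Q_L$. It has $L$ rows and at most $L$ columns, on average $L(1-O(1/\Delta))$.

An off-diagonal entry of $U^\ast U$ vanishes for two sites in the same run. In general it is at most $C/(1+k)$ for sites at distance $k$ on the torus. Hence
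\[
\E\|U^\ast U-1\|^2\le CL\,\Delta^{-1}\log\Delta+o(L).
\]
By polar decomposition $U$ is equally close to an isometry. So the eigenvalues of $A=U^\ast\gamma U$ are distributed like the values of $\gamma$, up to an error that vanishes as $\Delta\to\infty$, uniformly over bounded $\gamma$.

Given the sites, the information about the signs is at least $\Tr\iota(A)$. This is a relative of the Zamir-Feder inequality \cite{ZF}. To prove it, follow the path $\min(A,u)$ as $u$ increases. Along it the mean posterior covariance is at least its value at $u\,\mathrm{Id}$, which is $2\iota'(u)\,\mathrm{Id}$. The information thus grows at a rate of at least $\iota'(u)$ times the number of eigenvalues above $u$. It follows that $I_D(\gamma)\ge2\,\overline{\iota(\gamma)}-o(1)$ as $\Delta\to\infty$, uniformly over bounded profiles.

For constant $\gamma$ there is a matching upper bound. Round the sites to multiples of $1/\lceil\Delta\rceil$, which is harmless by Lemma \ref{cont}. The rounded sites have entropy $O(L\Delta^{-1}\log\Delta)$. Given them, each sign contributes at most $\iota(A_{jj})\le\iota(\gamma)$. These two bounds and Theorem \ref{main} prove (\ref{IB}). The formula for $m_B$ is the right derivative of $2I_B$ at $\lambda=0$.

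It remains to compare $2\iota$ with $\Lambda_\mu$ at $s=1$. With $v=1-u$, the variables $|z|^2$ and $|\omega|^2/u$ are exponential. Their joint density, divided by the product of the marginals, is the Laguerre series $\sum_ku^kL_k(x)L_k(y)$. Bounding information by the logarithm of the second moment of this ratio gives
\[
I(\omega;K)\le I(|\omega|;|z|)\le-\log(1-u^2).
\]
Choosing $u=\gamma/2$, we find $\Lambda_\mu(\gamma)\le\gamma-\frac34\gamma^2+O(\gamma^3)$, uniformly in $\mu$. But $2\iota(\gamma)=\gamma-\frac12\gamma^2+O(\gamma^3)$. So there is a $\gamma_0>0$ such that $2\iota>\Lambda_\mu$ on $(0,\gamma_0]$ for every $\mu$.

Let $\mu_*$ be the supremum of the $\mu$ with $2\iota\ge\Lambda_\mu$ everywhere. Since $\Lambda_\mu$ is constant beyond $2\mu$, we have $\mu_*\ge\gamma_0/2$. Since $2\iota(2\mu_0)<2\log2=\Lambda_{\mu_0}(2\mu_0)$, continuity gives $\mu_*<\mu_0$. For $\mu<\mu_*$, strict monotonicity of $\Lambda_\mu$ makes $\gamma=0$ the only minimizer. For $\mu>\mu_*$, every minimizer has $2\iota<\Lambda_\mu$ and so lies in $(\gamma_0,2\mu]$.
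\end{proof}

In this model both alternatives posed in \cite{EE} are realized. The error is positive at every dose, and it also drops discontinuously at a critical dose, where the information is not analytic. The endpoint $\gamma=2\mu$ in (\ref{IB}) is a Gaussian channel with bit error rate $\frac12\mathrm{erfc}(\sqrt\mu)$, which is the single-flip rate found in \cite{EE}. If the minimizer jumps to the vicinity of this endpoint, then $I_G(\mu_*)\approx\iota(2\mu_*)$, and $\mu_*$ lies about $10^{-3}$ below $\mu_0$. This last figure is an estimate and is not part of the theorem.

\section{Summary and conclusions}

For stationary contrast of finite variance generated by white noise, the information in a photon-limited diffraction pattern is determined by the structure factor and the direct imaging information. Below the critical dose, the value computed from independent Wilson peaks is exact, and no reconstruction improves on the mean even with a hint of subextensive entropy. Above it, the peaks become redundant and a vanishing reference suffices to reduce the error. The criterion (\ref{criterion}) is the exact form, for these contrasts, of the comparison between information and entropy proposed in \cite{EE}. It also applies to continuous variables such as atomic positions, whose entropy is infinite.

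Two questions remain. We expect (\ref{IB}) to hold for a chain with no faults, but the derivative taken in (\ref{ward}) has no counterpart for discrete translations. We have also not shown that the ambiguity removed by the reference consists only of the obvious symmetries. Our results concern optimal estimates and say nothing about the cost of computing them.

\end{document}
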